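# The large-sample limit of explainable maximum-spacing clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laber (2022) showed that one greedy axis-aligned decision tree maximizes the spacing among explainable clusterings for every number of groups at once. We determine what this tree estimates on an i.i.d. sample from a density $f$ in fixed dimension $d\ge2$. Its large groups converge to the maximal boxes in which every axis-aligned section satisfies $\int f^2\ge\lambda$, and it is Hartigan consistent for this hierarchy of boxes. It also has a discontinuous transition: linking one more pair of points turns groups of at most four points into a group of linear size. The price of explainability, which is $\Theta(n-k)$ in the worst case, is $O(n^{1/d})$ on samples from a continuous density on the cube, and this is tight.

## 1 Introduction

A clustering is easier to trust when a few thresholds on the features describe each group. Dasgupta et al. [4] formalized this by asking that the groups be the leaves of an axis-aligned decision tree. Laber [11] proved that, in this model, the $k$-means, $k$-medians and $k$-centers costs are hard to approximate. For the spacing he found an exact greedy algorithm, `MaxSpacing`, whose single tree is optimal for all $k$.

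`MaxSpacing` is thus the explainable counterpart of single linkage. For single linkage there is a classical theory of what the hierarchy reveals about the distribution of the data [8, 14]. We ask the same question here: *what does the `MaxSpacing` tree converge to as the sample grows?*

The answer is quite different. A single-linkage cluster is held together by paths of close pairs. The explainable tree reveals its clusters at a much smaller scale, where almost every point is isolated. A cluster survives there because the few close pairs, scattered inside it, obstruct every cut.

### 1.1 Problem definition

Let $\mathcal X\subset\mathbb R^d$ have $n$ points, where $d\ge 2$ is fixed. A *cut* $(i,\theta)$ sends $x$ to the left if $x_i\le\theta$ and to the right otherwise. It *splits* a set if both sides receive points of that set. A partition is *explainable* if its groups are the leaves of a binary tree of cuts.

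The *spacing* of a partition is the least Euclidean distance between points of different groups. We write $\mathrm{sp}_k$ for the largest spacing of an explainable partition into $k$ groups, and $\mathrm{usp}_k$ for the unrestricted optimum. The *price of explainability* is $\mathrm{usp}_k/\mathrm{sp}_k$.

`MaxSpacing` starts with one leaf and repeatedly splits a leaf, choosing the leaf and the cut that leave the largest spacing. We run it until it has $n$ leaves. Its levels are described by the following objects.

**Definition 1.** An *$r$-edge* is a pair of points at distance less than $r$. A finite nonempty set $S$ is *$r$-solid* if every cut that splits $S$ splits an $r$-edge of $S$. The *$r$-blocks* are the maximal $r$-solid subsets of $\mathcal X$. A set is *large* if it has at least five points.

A *box* is a product $B=\prod_j[a_j,b_j]$ of compact intervals, its *sides*. We put $B_{-i}=\prod_{j\ne i}[a_j,b_j]$.

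Let $Q$ be either $\mathbb R^d$ or a box. Throughout, $f$ is a probability density that is continuous on $Q$, vanishes outside $Q$, and satisfies $f(x)=O(\|x\|^{-d-1})$. Gaussian mixtures and the uniform density on a cube are examples. The set $\mathcal X$ consists of $n$ independent draws from $f$. We write $M=\max f$ and call $\int_B f$ the *mass* of $B$.

**Definition 2.** For a box $B\subseteq Q$ and $t$ in the $i$th side of $Q$, let
$$\sigma_i(B,t)=\int_{B_{-i}}f(t,w)^2\,dw,$$
where $t$ occupies coordinate $i$. The *strength* of $B$ is
$$h(B)=\min_i\ \min_{t\in[a_i,b_i]}\sigma_i(B,t).$$
For $\lambda>0$, a *$\lambda$-core* is a maximal box of strength at least $\lambda$. We write $m(\lambda)$ for the mass of the union of the $\lambda$-cores.

With $\omega_j$ the volume of the unit ball of $\mathbb R^j$, the scale that corresponds to level $\lambda$ is
$$r_n(\lambda)=\left(\frac{2\ln n}{\omega_{d-1}\,\lambda\,n^2}\right)^{1/(d+1)}.$$

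"Whp" means with probability tending to 1, and $O_P,\Omega_P,\Theta_P$ denote bounds in probability. Constants may depend on $f$, on $d$ and on fixed parameters.

### 1.2 Our contributions

In Section 2 we identify the limit. For all but countably many $\lambda$, the large groups of the tree at spacing $r_n(\lambda)$ correspond one-to-one to the $\lambda$-cores and converge to them. Every other group has at most four points. If $f$ is continuous on $\mathbb R^d$, the tree is consistent for the hierarchy of cores in Hartigan's sense.

In Section 3 we show that, for every $f$, the first large group is born with a linear number of points. As a result, $\mathrm{sp}_k$ takes *exactly the same value* for linearly many $k$. For uniform data, one new edge takes the largest group from at most 4 points to $n-o(n)$ points.

In Section 4 we study the optimal spacing. When $k/n\to\alpha\in(0,1)$, we find $\mathrm{sp}_k$ up to a factor $1+o(1)$, for all but countably many $\alpha$. For every $f$ and $\alpha$ the price is
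$$\Theta_P\big(n^{(d-1)/(d(d+1))}(\ln n)^{-1/(d+1)}\big).$$
For densities on the cube the price is $O_P(n^{1/d})$ for all $k$, and this order is attained at $k=2$.

### 1.3 Related work

The closest work is [11] and the paper of Laber and Murtinho [12], who proved that the worst-case price for the spacing is $\Theta(n-k)$. Their clean cuts, which split no reference cluster, are the source of the viewpoint in Definition 1.

Most research on explainable clustering concerns worst-case bounds for center-based costs; see [7]. Fleissner et al. [5] give distribution-dependent bounds for $k$-medians and kernel clustering of mixtures. Fraiman et al. [6] prove consistency of a clustering tree whose splits are based on variance. We know of no earlier distributional analysis of explainable maximum spacing.

Hartigan [8] asked whether single linkage recovers the connected components of the sets $\{f\ge\lambda\}$. He proved that it does for $d=1$ and that it fails for $d\ge2$. In higher dimension a weaker, fractional consistency holds [8, 14], and Chaudhuri et al. [3] obtain full consistency by modifying the algorithm.

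Our target is a different hierarchy. However, when $d=1$, Definition 2 reads $h(B)=\min_Bf^2$, so the cores are exactly Hartigan's clusters. His one-dimensional theorem therefore has an analogue in every dimension for the explainable tree.

Our proofs use standard tools from random coverings [9] and a Poisson form of Janson's inequality [10]. The merging of overlapping boxes is reminiscent of the rectangle process in bootstrap percolation [1]. Abrupt transitions are known in other geometric models, such as irrigation graphs [2].

## 2 The limit of the tree

### 2.1 Background

**Fact 1** ([11, Theorem 4]). For every $k\ge2$, the partition held by `MaxSpacing` when it has $k$ leaves has spacing $\mathrm{sp}_k$.

**Fact 2** (Mecke equation [13, Theorem 4.1]). If $\Pi$ is a Poisson process with finite diffuse intensity measure $\Lambda$, and $\phi\ge0$ is measurable, then
$$\mathbb E\sum_{y\in\Pi}\phi(y,\Pi)=\int\mathbb E\,\phi(y,\Pi\cup\{y\})\,\Lambda(dy).$$

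We also use the Glivenko–Cantelli theorem: the fraction of $\mathcal X$ in a box converges to its mass, uniformly over all boxes.

Let $\Pi^\pm$ be Poisson processes with intensity $(n\pm n^{2/3})f$. Taking initial segments of a single i.i.d. sequence, we couple them so that $\Pi^-\subseteq\mathcal X\subseteq\Pi^+$ whp.

The expected number of $r$-edges of $\mathcal X$ is at most $M\omega_dn^2r^d$. For $r=r_n(\lambda)$ with $\lambda$ fixed, we get $nr^d\to0$ and, by Markov's inequality,
$$\text{whp }\mathcal X\text{ has at most }\tfrac13\,n^{2/(d+1)}\ln n=o(n)\ \ r\text{-edges}.\tag{1}$$

The next lemma is the form of Janson's inequality that we need.

**Lemma 1.** Let $\Pi$ and $\Lambda$ be as in Fact 2, and let $H$ be a measurable symmetric irreflexive relation. Put $N(x)=\{y:(x,y)\in H\}$ and $\mu=\frac12\int\Lambda(N(x))\Lambda(dx)$. If $\Lambda(N(x))\le q$ for all $x$, then
$$e^{-\mu}\le\Pr[\Pi\text{ contains no pair of }H]\le\exp(-\mu e^{-2q}).$$

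*Proof.* Call a set *free* if it contains no pair of $H$. For $t\in[0,1]$, let $\Pi_t$ have intensity $t\Lambda$, and put $g(t)=\Pr[\Pi_t\text{ is free}]$. Expanding $g$ according to the number of points and differentiating gives
$$-g'(t)=\int p(x)\,\Lambda(dx),\qquad p(x)=\Pr[\Pi_t\text{ is free and meets }N(x)].$$
By Fact 2,
$$p(x)\le t\int_{N(x)}\Pr[\Pi_t\cup\{y\}\text{ is free}]\,\Lambda(dy)\le t\,\Lambda(N(x))\,g(t).$$
Counting only the configurations with exactly one point in $N(x)$ gives
$$p(x)\ge t\int_{N(x)}\Pr[\Pi_t\text{ is free and avoids }N(x)\cup N(y)]\,\Lambda(dy).$$
For any measurable $W$, the probability of being free and avoiding $W$ is $e^{-t\Lambda(W)}\Pr[\Pi_t\setminus W\text{ is free}]\ge e^{-t\Lambda(W)}g(t)$. Hence $p(x)\ge t\Lambda(N(x))e^{-2q}g(t)$. We conclude that $2\mu te^{-2q}\le-g'(t)/g(t)\le2\mu t$, and we integrate over $[0,1]$. ∎

### 2.2 Blocks and cores

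Let $\mathcal P(r)$ be the set of $r$-blocks.

**Lemma 2.**

(a) $\mathcal P(r)$ is a partition of $\mathcal X$ that splits no $r$-edge and becomes coarser as $r$ grows. Distinct blocks have disjoint bounding boxes. In particular, a block contains every point of $\mathcal X$ in its bounding box.

(b) $\mathrm{sp}_k\ge r$ if and only if $|\mathcal P(r)|\ge k$. When `MaxSpacing` has $|\mathcal P(r)|$ leaves, they form the partition $\mathcal P(r)$.

*Proof.* Singletons and $r$-edges are $r$-solid, and an $r$-solid set stays solid when $r$ grows. If two sets have intersecting bounding boxes, a cut that splits their union splits one of them. So the union of two such solid sets is solid. This proves (a).

A tree of spacing at least $r$ keeps each block inside one leaf, because the first cut to split a block would split an $r$-edge. Conversely, start with one leaf. While some leaf is not solid, split it by a cut that splits none of its $r$-edges. All the partitions obtained have spacing at least $r$. The last one has solid leaves, so it is $\mathcal P(r)$. This proves the equivalence.

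By Fact 1, the partition of `MaxSpacing` with $|\mathcal P(r)|$ leaves has spacing at least $r$. It is therefore a coarsening of $\mathcal P(r)$ with the same number of groups. ∎

We turn to the cores. By the decay of $f$, the part of $\sigma_i(B,t)$ that comes from outside $[-R,R]^{d-1}$ tends to 0 as $R\to\infty$, uniformly in $B$ and $t$. Also, $f$ is uniformly continuous on $Q$. It follows that

- $\sigma_i(B,t)$ is bounded and uniformly continuous in $t$ and the corners of $B$;
- $\sigma_i(B,t)\to0$ as $|t|\to\infty$, uniformly in $B$.

Thus $h$ is continuous, and the boxes of strength at least $\lambda>0$ form a compact family.

**Lemma 3.**

(a) Every box of strength at least $\lambda$ lies in a $\lambda$-core and has mass at least a constant $c_\lambda>0$. Distinct $\lambda$-cores are disjoint, so there are finitely many.

(b) The function $m$ is non-increasing and left-continuous, and $m(\lambda)\to1$ as $\lambda\to0$.

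(c) For every $\lambda$ and all small $\epsilon>0$, inclusion is a bijection from the $\lambda$-cores to the $(\lambda-\epsilon)$-cores. The latter converge to the former as $\epsilon\to0$.

(d) For all but countably many $\lambda$, the same relation holds between the $(\lambda+\epsilon)$-cores and the $\lambda$-cores: inclusion is a bijection for small $\epsilon$, and the former converge to the latter.

*Proof.* (a) Compactness gives a maximal box. If two boxes of strength at least $\lambda$ meet, every section of their joint bounding box contains a section of one of them. That bounding box then has strength at least $\lambda$, so cores are disjoint. If $h(B)\ge\lambda$ and $\ell$ is the length of the longest side of $B$, then $M^2\ell^{d-1}\ge\lambda$. Moreover, $\int_Bf\ge M^{-1}\int_Bf^2\ge\ell\lambda/M$.

(b) Monotonicity is clear. If $x$ lies in a $(\lambda-\epsilon)$-core for every small $\epsilon$, these cores decrease to a box of strength at least $\lambda$. This gives left-continuity. Every $x$ with $f(x)>0$ lies in a box of positive strength, which gives the limit.

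(c) The $(\lambda-\epsilon)$-cores that contain a given $\lambda$-core decrease to a box of strength at least $\lambda$. By maximality this box is the given core. So distinct $\lambda$-cores eventually lie in distinct $(\lambda-\epsilon)$-cores. There are no further $(\lambda-\epsilon)$-cores once $\epsilon\le\lambda/2$ and $m(\lambda-\epsilon)-m(\lambda)<c_{\lambda/2}$.

(d) We exclude the discontinuities of $m$ and the levels at which the number of cores is not locally constant. By (c), each level of the second kind is the right end of an open interval that contains no such level. Hence the excluded set is countable.

For any other $\lambda$ and small $\epsilon$, we have $m(\lambda)-m(\lambda+\epsilon)<c_\lambda$. So each $\lambda$-core $C$ contains a $(\lambda+\epsilon)$-core, and exactly one by counting. As $\epsilon\to0$, these converge to a sub-box of $C$ with the same mass as $C$. Every slab of $C$ has positive mass, so this sub-box is $C$. ∎

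### 2.3 Convergence of blocks to cores

In this subsection $\lambda$ is fixed and $r=r_n(\lambda)$. We first estimate how many edges cross a section.

Take a box $B\subseteq Q$, a coordinate $i$, a number $\eta\in[0,1)$, and $\theta$ such that $[\theta-r,\theta+r]$ lies in the $i$th side of $Q$. Let $H(B,i,\theta,\eta)$ consist of the $r$-edges $\{x,y\}$ with
$$x_{-i},\,y_{-i}\in B_{-i},\qquad x_i\le\theta,\qquad y_i>\theta+\eta r,$$
where $x_{-i}$ omits coordinate $i$. Put $\kappa(\eta)=\int_{\|z\|<1}(z_1-\eta)_+\,dz$. This function is continuous, and $\kappa(0)=\omega_{d-1}/(d+1)$.

**Lemma 4.** For either process $\Pi^\pm$, the parameter $\mu$ of Lemma 1 for $H(B,i,\theta,\eta)$ satisfies, uniformly in $B,i,\theta$,
$$\mu=\left(\frac{\kappa(\eta)}{\kappa(0)}\cdot\frac{\sigma_i(B,\theta)}{\lambda}+o(1)\right)\ln\frac1r\qquad\text{and}\qquad\mu=O\!\left(\mathrm{vol}(B_{-i})\ln\frac1r\right).$$
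Moreover, one can take $q=o(1)$.

*Proof.* Let $\nu=n\pm n^{2/3}$. Substituting $x=(\theta-rv,w)$ and $y=x+rz$ gives
$$\mu=\nu^2r^{d+1}\int_{\|z\|<1}\int_0^{(z_i-\eta)_+}G(v,z)\,dv\,dz.$$
Here $G(v,z)$ is the integral of $f(x)f(y)$ over those $w$ for which both $w$ and $w+rz_{-i}$ lie in $B_{-i}$. Clearly $G\le M^2\mathrm{vol}(B_{-i})$.

We claim that $G=\sigma_i(B,\theta)+o(1)$ uniformly. Outside $[-R,R]^{d-1}$, both integrals are uniformly small when $R$ is large. Inside, their domains differ by a set of measure $O(rR^{d-2})$. Their integrands differ by $o(1)$, since $x,y\in Q$.

Finally,
$$\nu^2r^{d+1}\kappa(0)\sim\frac{2\ln n}{(d+1)\lambda}\sim\frac{\ln(1/r)}{\lambda},$$
and we may take $q=\nu M\omega_dr^d=o(1)$. ∎

For a box $C\subseteq Q$, let $C(r)$ be the set of its points at distance at least $r$ from the boundary of $Q$. When $Q=\mathbb R^d$, we have $C(r)=C$.

**Theorem 1.** Fix $0<\epsilon<\lambda$ and let $r=r_n(\lambda)$. Whp both of the following hold.

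(i) For every $(\lambda+\epsilon)$-core $C$, the bounding box of some $r$-block contains $C(r)$.

(ii) The bounding box of every large $r$-solid subset of $\mathcal X$ has strength at least $\lambda-\epsilon$.

*Proof of (i).* There are finitely many cores, so we fix one and write $A=C(r)=\prod_j[a_j,b_j]$. For large $n$ we have $h(A)\ge\lambda+\epsilon/2$. Choose $\eta,\gamma>0$ such that
$$\frac{\kappa(\eta)}{\kappa(0)}\cdot\frac{\lambda+\epsilon/2}{\lambda}\ge1+2\gamma.$$
Consider each $i$ and each $\theta\in\{a_i,\,a_i+\eta r,\,a_i+2\eta r,\dots\}\cap[a_i,b_i]$. By Lemmas 1 and 4, the probability that $\Pi^-$ has no pair in $H(A,i,\theta,\eta)$ is at most $r^{1+\gamma}$. There are $O(1/r)$ choices of $(i,\theta)$, so whp all these pairs exist in $\mathcal X$.

Call an $r$-edge $\{x,y\}$ of $\mathcal X$ an *$i$-link* if $x_{-i},y_{-i}\in A_{-i}$ and it is split by some cut $(i,t)$ with $t\in[a_i,b_i]$. We have just shown that every such cut splits an $i$-link. Let $S$ be the set of endpoints of all links, over all $i$. Taking $t=a_i$ and $t=b_i$ shows that the bounding box of $S$ contains $A$.

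It remains to check that $S$ is solid. Let $(i,t)$ split $S$.

- If $t\in[a_i,b_i]$, the cut splits an $i$-link.
- If $t<a_i$, some $x\in S$ has $x_i\le t<a_i$. Such a point can only be the lower endpoint of an $i$-link. The upper endpoint has $i$th coordinate greater than $a_i$, so the cut splits this link.
- If $t>b_i$, the argument is symmetric.

The block that contains $S$ is as required.

*Proof of (ii).* Solidity depends only on the set itself, so it is enough to treat subsets of $\Pi^+$. Put $\gamma=\epsilon/(4\lambda)$. Choose a constant $L\ge12$ such that $r^{\gamma L/6}\le n^{-6d-8}$ for large $n$.

By the decay of $f$, whp $\Pi^+\subseteq[-n^2,n^2]^d$. Also, whp no cube of side $Lr$ contains five points of $\Pi^+$. Indeed, the expected number of such quintuples is
$$O(n^5r^{4d})=n^{5-8d/(d+1)+o(1)}=o(1).$$

A *grid box* is the intersection of $Q$ with a box whose corner coordinates are multiples of $r$ of absolute value at most $n^2+r$. A *test* $(B',i,T)$ consists of a grid box $B'$, a coordinate $i$, and a set $T$ of consecutive multiples of $2r$. We require that $[\theta-r,\theta+r]$ lie in the $i$th side of $B'$ for all $\theta\in T$. For large $n$ there are at most $n^{6d+7}$ tests.

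A test is *obstructed* if, for every $\theta\in T$, the cut $(i,\theta)$ splits an $r$-edge of $\Pi^+\cap B'$. The conditions for different $\theta$ concern the disjoint slabs $|x_i-\theta|<r$, so they are independent. Let $\mu_\theta$ be the parameter of $H(B',i,\theta,0)$. By Lemma 1,
$$\Pr[\text{obstructed}]\le\prod_{\theta\in T}(1-e^{-\mu_\theta}).$$
We use tests of two types.

*Type A: $|T|\ge r^{\gamma-1}/3$, and $\sigma_i(B',\theta)\le(1-3\gamma)\lambda$ for all $\theta\in T$.* Lemma 4 gives $e^{-\mu_\theta}\ge r^{1-2\gamma}$. The probability of obstruction is at most $\exp(-r^{-\gamma}/3)$.

*Type B: $|T|\ge L/3$, and all sides of $B'$ have length at most $2r^\gamma$.* Lemma 4 gives $\mu_\theta\le r^{\gamma/2}$. The probability of obstruction is at most $r^{\gamma L/6}$.

By the union bound, whp no test of either type is obstructed.

Now suppose that $S\subseteq\Pi^+$ is large and solid, and that its bounding box $B$ has $h(B)<\lambda-\epsilon=(1-4\gamma)\lambda$. Let $B'$ be the smallest grid box that contains $B$.

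Any interval $I$ of length at least $12r$ in the $i$th side of $B$ defines a test $(B',i,T)$. Here $T$ consists of the multiples $\theta$ of $2r$ with $[\theta-r,\theta+r]\subseteq I$, so $|T|\ge|I|/(3r)$. Each cut $(i,\theta)$ with $\theta\in T$ splits $S$, and hence an $r$-edge of $S$. So this test is obstructed. There are three cases.

Case 1) All sides of $B$ have length at least $r^\gamma$. Choose $(i,t)$ that attains $h(B)$, and an interval $I\ni t$ of length $r^\gamma$ in the $i$th side. By uniform continuity of $\sigma_i$, the test has type A.

Case 2) Side $i$ has length at least $r^\gamma$, and some side $j$ is shorter than $r^\gamma$. Collapsing side $j$ to a point makes $\sigma_i$ zero, so $\sigma_i(B',\cdot)=o(1)$ by uniform continuity. Any interval of length $r^\gamma$ in side $i$ gives a test of type A.

Case 3) All sides are shorter than $r^\gamma$. Since $S$ is large, some side is longer than $Lr$. That side gives a test of type B.

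Each case is a contradiction. ∎

**Theorem 2.**

(a) For all but countably many $\lambda>0$, whp there are exactly as many large $r_n(\lambda)$-blocks as $\lambda$-cores. They can be matched so that the bounding box of each block converges in probability to its core.

(b) Let $Q=\mathbb R^d$. For every $\lambda>0$ and any two distinct $\lambda$-cores $C,C'$, whp the `MaxSpacing` tree has two nodes with disjoint point sets, one containing $\mathcal X\cap C$ and the other containing $\mathcal X\cap C'$.

*Proof.* (a) Let $\lambda$ satisfy Lemma 3(d), put $r=r_n(\lambda)$, and fix a small $\epsilon<\lambda/2$. For each $\lambda$-core $C$, let $C^+\subseteq C\subseteq C^-$ be the corresponding cores at levels $\lambda+\epsilon$ and $\lambda-\epsilon$.

By Theorem 1(i), the bounding box of some block contains $C^+(r)$. This block is large whp, because the mass of $C^+(r)$ is bounded below. By Theorem 1(ii), it lies in a $(\lambda-\epsilon)$-core, which must be $C^-$.

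The bounding box of any further large block would have mass at least $c_{\lambda/2}$. By Lemma 2(a), it would lie in one of the sets $C^-\setminus C^+(r)$. For small $\epsilon$ and large $n$ these sets have smaller mass, so there is no such block. Since $C^\pm\to C$ as $\epsilon\to0$, the claim follows.

(b) By Lemma 3(c), we can choose $\epsilon$ so that $C$ and $C'$ lie in distinct $(\lambda-2\epsilon)$-cores. Apply Theorem 1 at level $\lambda-\epsilon$. Each of $\mathcal X\cap C$ and $\mathcal X\cap C'$ lies in one large block, and each of these blocks lies in a $(\lambda-2\epsilon)$-core. So the two blocks are distinct. By Lemma 2(b), they are nodes of the tree. ∎

## 3 A discontinuous transition

In single linkage, a new edge merges at most two groups, and the values $\mathrm{usp}_2,\dots,\mathrm{usp}_n$ are almost surely distinct. We show that the explainable hierarchy has neither property.

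Let $\lambda^*=\max_Bh(B)$, and let $m^*>0$ be the least mass of a box of strength $\lambda^*$. Both exist by compactness. Let $\tau$ be the largest $r$ for which no $r$-block is large. We write $\mathcal P(\tau+)$ for $\mathcal P(r)$ with $r$ slightly larger than $\tau$. Almost surely, the edge sets that define $\mathcal P(\tau)$ and $\mathcal P(\tau+)$ differ by exactly one pair.

**Theorem 3.** We have $\tau/r_n(\lambda^*)\to1$ in probability. For every $\delta>0$, whp:

(a) all blocks of $\mathcal P(\tau)$ have at most four points, while some block of $\mathcal P(\tau+)$ has at least $(m^*-\delta)n$ points;

(b) $\mathrm{sp}_k=\tau$ for all $k$ with $(1-m^*+\delta)n\le k\le n-n^{2/(d+1)}\ln n$.

*Proof.* Fix a small $\epsilon>0$ and put $r=r_n(\lambda^*-\epsilon)$. No box has strength $\lambda^*+\epsilon$ or more. So, by Theorem 1(ii), whp no $r_n(\lambda^*+2\epsilon)$-block is large. By Theorem 1(i), whp some $r$-block is large. Hence
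$$r_n(\lambda^*+2\epsilon)\le\tau<r,$$
which gives the limit.

Let $S$ be a large block of $\mathcal P(\tau+)$. It is $r$-solid, so by Theorem 1(ii) its bounding box has strength at least $\lambda^*-2\epsilon$. By compactness, if $\epsilon$ is small enough, every such box has mass at least $m^*-\delta/3$. The block contains all sample points in its bounding box. The Glivenko–Cantelli theorem then gives $|S|\ge(m^*-\delta/2)n$ whp, which proves (a).

It also follows that $|\mathcal P(\tau+)|<(1-m^*+\delta)n$. On the other hand, each non-singleton block of $\mathcal P(\tau)$ has at most four points and contains an $r$-edge. By (1), $|\mathcal P(\tau)|\ge n-n^{2/(d+1)}\ln n$. By Lemma 2(b), $\mathrm{sp}_k=\tau$ whenever $|\mathcal P(\tau+)|<k\le|\mathcal P(\tau)|$. ∎

**Uniform data.** On $[0,1]^d$ we have $h(B)=\min_i\mathrm{vol}(B_{-i})$. Thus $\lambda^*=m^*=1$, and one edge takes the largest group from at most 4 points to $n-o(n)$ points. In the plane, all but $o(n)$ of the optimal spacings equal a single number $\tau\sim(\ln n/n^2)^{1/3}$.

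**Gaussian data.** Let $f$ be the standard Gaussian density in the plane. Put $\varphi(t)=e^{-t^2}\int_{-t}^te^{-u^2}du$ and $t_i=\max(|a_i|,|b_i|)$. Bounding the minimum over the two directions by their geometric mean gives
$$h(B)\le(2\pi)^{-2}\sqrt{\varphi(t_1)\varphi(t_2)}.$$
The function $\varphi$ is strictly log-concave, with its maximum at $a\approx0.620$. So the unique strongest box is $[-a,a]^2$, and $m^*\approx0.216$. The first large group is born with about 21.6% of the sample.

## 4 The price of explainability for samples

### 4.1 A linear number of groups

For $\alpha\in(0,1)$, define
$$\lambda^-_\alpha=\sup\{\lambda:m(\lambda)>1-\alpha\},\qquad\lambda^+_\alpha=\sup\{\lambda:m(\lambda)\ge1-\alpha\}.$$
By Lemma 3(b), $0<\lambda^-_\alpha\le\lambda^+_\alpha\le\lambda^*$. The two values coincide except for countably many $\alpha$, because $m=1-\alpha$ on the open interval between them.

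**Theorem 4.** Suppose that $k/n\to\alpha\in(0,1)$. For every $\delta>0$, whp
$$(1-\delta)\,r_n(\lambda_\alpha^+)\le\mathrm{sp}_k\le(1+\delta)\,r_n(\lambda_\alpha^-).$$
The price of explainability is $\Theta_P\big(n^{(d-1)/(d(d+1))}(\ln n)^{-1/(d+1)}\big)$.

*Proof.* Let $r=r_n(\lambda)$. By (1), only $o(n)$ points lie in blocks with two, three or four points. By Theorem 1(ii) and Lemmas 2(a) and 3(a), there are $O(1)$ large blocks. So, up to $o(n)$, the number of blocks is the number of points outside the large blocks.

Theorem 1 now shows that, for each small $\epsilon>0$, whp
$$1-m(\lambda-\epsilon)-\epsilon\le\frac{|\mathcal P(r)|}{n}\le1-m(\lambda+\epsilon)+\epsilon.$$
Thus whp $|\mathcal P(r)|\ge k$ if $\lambda>\lambda_\alpha^+$, and $|\mathcal P(r)|<k$ if $\lambda<\lambda_\alpha^-$. Lemma 2(b) gives the first claim.

For the price, it remains to show that $\mathrm{usp}_k=\Theta_P(n^{-1/d})$. If $r=an^{-1/d}$, the expected number of $r$-edges is at most $M\omega_da^dn$. So, with probability $1-O(a^d)$, there are at most $n-k$ such edges. Their graph then has at least $k$ components, and $\mathrm{usp}_k\ge r$.

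Conversely, fix a cube of mass greater than $1-\alpha/2$, and pick one point from each group of an optimal unrestricted partition. Whp at least $\alpha n/3$ of these points lie in the cube. Their mutual distances are at least $\mathrm{usp}_k$, so comparing volumes gives $\mathrm{usp}_k=O(n^{-1/d})$. ∎

### 4.2 An arbitrary number of groups

When $k$ is small, one can do better by removing extreme points one at a time. For densities that are positive on the boundary of the cube, the better of the two strategies is optimal up to a constant factor.

**Theorem 5.** Let $Q=[0,1]^d$, and let $k=k(n)$ satisfy $2\le k\le n$.

(a) The price of explainability is $O_P(n^{1/d})$.

(b) If $f>0$ on the boundary of $Q$, and $k\le(1-\delta)n$ for a fixed $\delta>0$, then
$$\mathrm{sp}_k=\Theta_P(\rho),\qquad\text{where }\rho=(nk)^{-1/d}+(\ln n/n^2)^{1/(d+1)}.$$

(c) For some $f$, the price at $k=2$ is $\Theta_P(n^{1/d})$.

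*Proof.* (a) Consider the $k-1$ points with the smallest first coordinates. If none of them belongs to an $r$-edge, cutting them off one at a time shows that $\mathrm{sp}_k\ge r$.

Fix an ordered pair $(x,y)$ of sample points. The probability that $x$ is among the $k-1$ lowest points of $\mathcal X\setminus\{y\}$ is $(k-1)/(n-1)$. Given $\mathcal X\setminus\{y\}$, the point $y$ is within distance $r$ of $x$ with probability at most $M\omega_dr^d$. Summing over the pairs,
$$\Pr[\mathrm{sp}_k<r]\le M\omega_d\,nk\,r^d.\tag{2}$$
Comparing volumes gives $\mathrm{usp}_k=O(k^{-1/d})$, and (a) follows.

(b) The lower bound follows from (2) and Theorem 3, since $\mathrm{sp}_k$ is non-increasing in $k$. We prove the upper bound.

Every section of $Q$ meets the boundary of $Q$, so $h(Q)>0$. Put $r_0=r_n(h(Q)/2)$ and $A=[r_0,1-r_0]^d$. By Theorem 1(i), whp the bounding box of some $r_0$-block contains $A$.

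Let $r=a\rho$, where the constant $a$ is large enough that $r\ge2\sqrt d\,r_0$. Let $S$ be the $r$-block that contains the block above. By Lemma 2(a), $S$ contains every sample point that is joined by an $r$-edge to a sample point of $A$.

Choose $c_0,\delta_0>0$ such that $f\ge c_0$ at all points of $Q$ within distance $2\delta_0$ of the boundary. Every $x\in Q$ is within distance $r/2$ of $A$. Hence, for large $n$ and every $x\in Q$ within distance $\delta_0$ of the boundary,
$$\int_{\{y\in A\,:\,\|x-y\|<r\}}f\ \ge\ c_1r^d,\tag{3}$$
where $c_1>0$ does not depend on $a$. By passing to subsequences, it is enough to treat two cases.

Case 1) $k$ is constant. Let $x$ be the sample point with the least $i$th coordinate. Since $nr_0\to\infty$, whp $x_i<r_0$. Given such an $x$, the other points are independent, with density at least $f$ on $A$. By (3), the probability that none of them lies in $A$ within distance $r$ of $x$ is at most
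$$(1-c_1r^d)^{n-1}\le e^{-c_1a^d/(2k)}.$$
The same holds at all $2d$ faces. If all $2d$ extreme points belong to $S$, then $S=\mathcal X$ and $\mathrm{sp}_k<r$. Choosing $a$ large makes the probability of this event as close to 1 as we wish.

Case 2) $k\to\infty$. Put $t=\beta k/n$, where $0<\beta\le\delta_0$ is a small constant. For a given face of $Q$, let $H$ consist of the $r$-edges that have one endpoint within distance $t$ of that face and the other in $A$.

We apply Lemma 1 to $\Pi^-$. Here $q=O(nr^d)=o(1)$. By (3),
$$\mu\ge c_2n^2tr^d\ge c_2\beta a^d,$$
with $c_2>0$ independent of $a$ and $\beta$. So all $2d$ faces have such an edge with probability at least $1-2d\,e^{-c_2\beta a^d/2}-o(1)$. In that event, the bounding box of $S$ contains $[t,1-t]^d$.

The expected number of sample points outside this cube is at most $2dM\beta k$. So there are at most $k/2$ of them with probability at least $1-4dM\beta$. If both events occur, then $|\mathcal P(r)|\le1+k/2<k$, and $\mathrm{sp}_k<r$. We choose $\beta$ small and then $a$ large.

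(c) Take $f$ positive on the boundary of $Q$ and zero on a spherical shell, inside $Q$, that encloses positive mass. Whp $\mathrm{usp}_2$ is at least the width of the shell. By (b), $\mathrm{sp}_2=\Theta_P(n^{-1/d})$. ∎

## 5 Conclusions

The `MaxSpacing` tree is a consistent estimator of a hierarchy of boxes determined by the sections of $f^2$. At the relevant scale, the tree itself separates clusters from noise, since every group has either linear size or at most four points. Its price of explainability on samples is polynomially smaller than in the worst case.

Our results are asymptotic in fixed dimension and give no rates of convergence. Finite-sample bounds, and the behavior when $d$ grows with $n$, remain open.

Laber observes that the greedy rule is optimal for any family of cuts. Our analysis does use axis-aligned cuts, and we do not know the limit for oblique ones. Definition 2 does not carry over directly, because an oblique section near a corner of a box is arbitrarily small.
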